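# What does it cost to really tilt?

Claude

*Autonomous unpublished manuscript*

## Nested guidance and the query complexity of reward alignment

**Abstract.** Reward guidance aims to sample from a generative model reweighted by $e^{\lambda r}$. For a black-box reward, best-of-$k$ sampling and plug-in estimation of the Doob $h$-function typically need a number of particles exponential in the KL divergence between the tilt and the model. We show that the exponential cost is avoidable whenever no phase transition separates the two. Our sampler, **nested guidance**, uses runs at weaker reward scales as the lookahead for runs at stronger ones. On a problem of size $n$ it makes $n^{O(\Gamma+\log\log n)}$ queries, where $\Gamma$ is the length of $[0,\lambda]$ in units of the distance to the nearest complex zero of the $h$-function. For flow and diffusion models, this applies to any compactly supported target and Lipschitz reward, with no training, reward gradients, or log-concavity. We also prove a **matching lower bound** $n^{\Omega(\Gamma+\log\log n)}$ for $1\le\Gamma\le\frac12\log n$, on an autoregressive model. Over general generative processes, tilting with bounded $\Gamma$ therefore has query complexity $n^{\Theta(\log\log n)}$.

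## 1 Introduction

Given a pre-trained model with law $\rho$, a reward $r$, and a scale $\lambda>0$, inference-time alignment asks for samples from the tilt $\tilde\rho\propto\rho\,e^{\lambda r}$. The Doob $h$-transform solves this problem exactly, but it requires the conditional expectation $h$ of $e^{\lambda r}$ at every intermediate state. Implementations replace $h$ by an average over $k$ lookahead particles.

Dandapanthula and Boffi [1] show that this replacement causes reward hacking even for a Gaussian target and a quadratic reward. There, going from one particle to $k$ moves the output by only $O(\sqrt{\log k})$. They also find a cure for isotropic Gaussians: one particle suffices if $\lambda$ is damped to
$$\frac{\lambda}{1+2\lambda\sigma_{1|t}^2},\tag{1}$$
where $\sigma^2_{1|t}$ is the posterior variance. This cure comes from a closed-form calculation, so it leaves the general question open:

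> *How much lookahead does it take to sample the tilt when the model and the reward are black boxes?*

Our starting point is the shape of (1). Exact guidance is an analytic function of the reward scale, and undamped one-particle guidance is its tangent line at zero. The distance to its singularity does not depend on the dimension, although the KL divergence does. Guidance at small scales, where lookahead is cheap, thus carries information about much larger scales. We exploit this without knowing the function, by alternating extrapolation in the scale with a resampling step that restores the lost accuracy.

Our **main contributions** are:

1. We give a sampler for general generative processes that makes $n^{O(\Gamma+\log\log n)}$ queries (Theorem 1), and we apply it to flow and diffusion models (Corollary 2).
2. We show that analyticity is not needed for subexponential cost: bounds on cumulants of the reward suffice (Proposition 3).
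3. We prove that both terms in the exponent are necessary (Theorem 4). In particular, the absence of a phase transition does not imply a polynomial algorithm.

## 2 Background on reward guidance

### 2.1 Generative processes

A *generative process* has a Markov kernel $P$ on states and, for each state $x$, a law $\mu_x$ on outputs, with
$$\mu_x=\int P(x,dx')\,\mu_{x'}.$$
This is a Markovian localization scheme [2]. The initial state $x_\circ$ is never revisited, and $\mu_{x_\circ}=\rho$. A *query* at a previously generated state $x$ returns either a draw from $P(x,\cdot)$, or a draw from $\mu_x$ together with its reward.

**Autoregressive models.** States are prefixes, $P$ appends a token, and complete sequences are absorbing.

**Flow and diffusion models.** States are pairs $(s,y)$, starting from $(0,0)$, and
$$\mu_{s,y}(dx)\propto e^{\langle y,x\rangle-s\|x\|^2/2}\rho(dx).$$
These are the posteriors $p_{1|t}(\cdot\mid x_t)$ of the linear interpolant, with $s=t^2/(1-t)^2$ and $y=tx_t/(1-t)^2$. As in [1], we assume that they can be sampled, for example by GLASS flows or stochastic flow maps [3, 4]. A step of size $\eta$ is
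$$(s,y)\longmapsto(s+\eta,\ y+\eta X+\sqrt\eta\,G),\qquad X\sim\mu_{s,y},\quad G\sim\mathcal N(0,I_d).\tag{2}$$
By Bayes' rule, this defines a generative process with no discretization error.

### 2.2 Reward tilting and plug-in estimation

For a bounded reward and a complex scale $z$, put
$$h(x;z)=\mathbb E_{\mu_x}\big[e^{zr}\big].$$
For real $z$, write $V(x;z)=\log h(x;z)$ and $\mu_x^z\propto\mu_xe^{zr}$. The *plug-in estimator* of $h$ averages $e^{zr}$ over independent draws from $\mu_x$.

A *run* of length $n$ from $x_0$ takes $n-1$ steps of $P$ and then draws an output $x_n\sim\mu_{x_{n-1}}$. Let $P_t$ be the kernel of its $t$-th step, and set $h(x_n;z)=e^{zr(x_n)}$. The *tilted run* is the Doob transform with kernels $P_t(x,dx')\,h(x';z)/h(x;z)$. Its output has law $\mu_{x_0}^z$. We measure the tilt of a single step by
$$\chi_t(x;z)=\int\Big(\frac{h(x';z)}{h(x;z)}\Big)^2P_t(x,dx').$$

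## 3 Related work

**Black-box guidance.** Plug-in guidance is consistent as $k\to\infty$ [4] and biased at finite $k$ [1]. The sample size of importance sampling is typically exponential in the KL divergence [5], and related limits hold for all methods that only use independent base samples [6]. Polynomial guarantees are available when a sufficiently accurate value function is supplied [7, 8]. Our sampler computes its own. Iterative tilting and tilt matching [9, 10] also raise the reward scale gradually, but they train a network along the way.

**Structured problems.** Moitra, Risteski and Rohatgi [11] give efficient samplers for linear and low-rank convex rewards, and prove hardness for certain quadratic ones. Takakura et al. [12] prove convergence of a regularized guidance scheme under a uniform log-Sobolev inequality. We assume neither a form for the reward nor a functional inequality.

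**Zeros of partition functions.** The link between complex zeros and phase transitions is due to Yang and Lee [13]. Barvinok's interpolation method [14] turns zero-free regions into algorithms for explicitly given models. Its typical cost is $n^{O(\log n)}$, and for a zero-free strip of width $\delta$ the exponent also grows exponentially in $\lambda/\delta$. Bounded-degree structure can make it polynomial [15]. Our exponent is $O(\lambda/\delta+\log\log n)$, with black-box access.

**Sources of our techniques.** Extrapolation from noisy values is studied in [16]. The principle that crude counts can be upgraded to accurate ones is due to Sinclair and Jerrum [17]. Our version of that step is standard nested importance sampling [18], analyzed with the change of measure of [19]. To our knowledge, alternating the two steps, and the resulting bound, are new. The lower bound resembles recursive Fourier sampling [20] in spirit and uses a coupling of interactive systems in the style of [21].

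## 4 Theoretical results

### 4.1 Problem size and phase transitions

**Assumption 1 (size $n$).** We have $\lambda\|r\|_\infty\le n$. From every state and for every $z\in[0,\lambda]$, the tilted run of length $n$ satisfies $\max_t\chi_t(x_{t-1};z)\le n$ with probability at least $1-n^{-10}$.

This says that the model generates gradually. It allows the tilt as a whole to be exponentially far from the model. It holds for autoregressive models of length $n$ whose nonzero token probabilities are at least $1/n$, provided $\lambda\|r\|_\infty\le n$. We verify it for diffusions in Appendix A.2.

**Assumption 2 (zero-free region).** There is a known $1$-Lipschitz function $\delta:[0,\lambda]\to(0,\lambda]$ such that $h(x;z)\ne0$ for every state $x\neq x_\circ$, every $a\in[0,\lambda]$, and every complex $z$ with $|z-a|<\delta(a)$.

Define the *continuation length*
$$\Gamma=\int_0^\lambda\frac{da}{\delta(a)}\ \ge 1 .$$
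Assumption 2 always holds with $\delta=\min\{\lambda,\pi/\operatorname{osc}(r)\}$, because $e^{zr}$ then takes values in a sector of opening less than $\pi$. Its content lies in the size of $\Gamma$. A family of problems has *no phase transition* if $\Gamma$ stays bounded as $n\to\infty$.

### 4.2 Nested guidance

We divide $[0,\lambda]$ into levels. Set $a_0=\lambda/n$. Given $a=a_\ell<\lambda$, put
$$w=\min\Big\{a,\frac{\delta(a)}{100}\Big\},\qquad \Delta=\frac{\sqrt{w\,\delta(a)}}{10},\qquad a_{\ell+1}=\min\{\lambda,a+\Delta\}.\tag{3}$$
Let $\kappa=\delta(a)/(4\Delta)$, and let $J$ be the least integer with $\kappa^{J+1}\ge n^5$. The level $(a_\ell,a_{\ell+1}]$ has nodes $z_j=a-jw/J$ for $0\le j\le J$, with Lagrange basis polynomials $c_j$. All of these nodes lie in $[0,a_\ell]$.

The sampler consists of three mutually recursive procedures. Every call uses fresh randomness.

> **Extrapolate**$(x,z)$. If $x$ is an output, return $zr(x)$. Otherwise return $\sum_jc_j(z)\,\mathrm{Value}(x,z_j)$, using the nodes of the level containing $z$.
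>
> **Guide**$(x_0,z)$. For $t=1,\dots,n$, draw $k=n^{30}$ candidates $x_t^i\sim P_t(x_{t-1},\cdot)$ and compute $\tilde h_t^i=\exp(\mathrm{Extrapolate}(x_t^i,z))$. Select an index $I_t$ with probability proportional to $\tilde h^i_t$, and set $x_t=x_t^{I_t}$. Return $x_n$ and the weight
> $$W=e^{zr(x_n)}\prod_{t=1}^n\frac{k^{-1}\sum_i\tilde h_t^i}{\tilde h_t^{I_t}}.$$
>
> **Value**$(x,z)$. If $z\le a_0$, return the logarithm of the plug-in estimator with $n^{20}$ particles. Otherwise, average $W$ over $n^{19}$ calls to Guide$(x,z)$ and take the logarithm. Return the median of $8n+1$ such estimates.

**Theorem 1 (Nested guidance samples the tilt).** *There are absolute constants $C,n_0$ such that the following holds under Assumptions 1 and 2 with $n\ge n_0$. The output of* Guide$(x_\circ,\lambda)$ *is within total variation distance $1/n$ of $\tilde\rho$, and the number of queries is at most*
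$$\boxed{\,n^{C(\Gamma+\log\log n)}.}$$
*At the same cost, for any state $x$ and $z\in[0,\lambda]$,* Value$(x,z)$ *is within $n^{-9}$ of $V(x;z)$ with probability at least $1-e^{-n}$.*

The proof is in Appendix A.1. Extrapolation degrades an error of $n^{-9}$ to $n^{-3}$. The weight $W$ is unbiased for $h$ whatever that error is, and $n^{-3}$ is small enough to make $W$ nearly constant. Averaging therefore restores the error to $n^{-9}$, and nothing accumulates across levels. While $a$ is small, (3) roughly replaces $a/\delta$ by its square root, which accounts for $\log\log n$ levels. Each later level advances by a fixed fraction of $\delta$.

**Corollary 2 (Flow and diffusion models).** *Let $\rho$ be supported on a set of diameter $B$ in $\mathbb R^d$, let $r$ be Lipschitz, and let $\varepsilon\in(0,1)$. Put $N=3+d+\lambda B\operatorname{Lip}(r)+1/\varepsilon$. If the posteriors $\mu_{s,y}$ satisfy Assumption 2, then $\tilde\rho$ can be sampled to total variation error $\varepsilon$ with $N^{O(\Gamma+\log\log N)}$ posterior samples and reward evaluations.*

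Because accuracy is restored at every level, the method also works with no information about complex zeros. Recall that $\partial_z^jV(x;z)$ is the $j$-th cumulant of $r$ under $\mu_x^z$.

**Proposition 3 (One cumulant suffices).** *Suppose Assumption 1 holds with $n\geq n_0$. Suppose also that, for some $b\ge1$ and one integer $2\le j\le2\log n$,*
$$|\lambda^j\partial_z^jV(x;z)|\le n\,j!\,b^j\qquad\text{for all }x\ne x_\circ,\ z\in[0,\lambda].$$
*Then the conclusions of Theorem 1 hold, for a different choice of levels, with $n^{O(b\,n^{5/j}+\log n)}$ queries.*

For instance, if every cumulant of $\lambda r$ is uniformly $O(n)$, with constants depending arbitrarily on the order, the cost is $\exp(n^{o(1)})$. The proofs are in Appendices A.2 and A.3.

### 4.3 The exponent is optimal

The $\log\log n$ term may look like an artifact of the recursion. It is in fact forced on every algorithm.

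**Theorem 4 (Lower bound).** *There is an absolute constant $c>0$ such that the following holds for large $n$ and $1\le\lambda\le\frac12\log n$. Let the model generate a uniform string in $\{\pm1\}^n$ from left to right. Consider any randomized adaptive algorithm that evaluates the reward at no more than*
$$n^{c(\lambda+\log\log n)}$$
*strings of its choice. There is a reward satisfying Assumptions 1 and 2 with $\delta\equiv1$, and hence $\Gamma=\lambda$, for which the output of the algorithm is at total variation distance $1-o(1)$ from the tilt.*

The proof is in Appendix A.4. The reward is the endpoint of the last in a sequence of hidden random walks, where the endpoint of each walk sets the length of the next. Tilting one walk by $g$ tilts the preceding walk by $\log\cosh g$. This map takes about $\lambda+\log\log n$ iterations to make the tilt negligible, so that many walks are affected. Each additional walk multiplies the cost of steering the first one by a power of $n$.

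For larger $\Gamma$, the exponent in Theorem 1 remains sharp up to a factor $\log n$. Take $\lambda=1$, and let $r$ equal $m\le n$ on strings with one hidden prefix of length $m$, and $0$ elsewhere. Then $\Gamma=O(m)$, and sampling requires finding the prefix, which takes $\Omega(2^m)$ queries.

## 5 Examples

These examples show that bounded $\Gamma$ is compatible with multimodality and a large KL divergence. An algorithm that knows their structure may be faster than ours.

**Independent factors.** Suppose that, in some unknown orthonormal basis, $\rho$ is a product of compactly supported laws and $r=\sum_ir_i(x_i)$ with $\operatorname{osc}(r_i)\le1$. Every posterior is then a product, and the sector argument applies to each factor of $h$. Hence $\Gamma=\max\{1,\lambda/\pi\}$ in every dimension. The target may have exponentially many modes. With identical nondegenerate factors and fixed $\lambda$, the tilt concentrates on a set of base probability $e^{-\Omega(d)}$, so best-of-$k$ needs $k=e^{\Omega(d)}$. For Lipschitz $r_i$, Corollary 2 needs $d^{O(\log\log d)}$ samples.

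**Interacting rewards.** Keep the product target. Let $r$ be a sum of $M$ terms bounded by $1$, each sharing coordinates with at most $D$ others. The dependency-graph bound [22, Chapter 9] states that the $j$-th cumulant of such a sum is at most $2^{j-1}j^{j-2}M(D+1)^{j-1}$ in absolute value, under any product measure. So the series for $\log h$ converges when $|z|<1/(2e(D+1))$, and $\Gamma=1$ whenever $\lambda\le1/(4e(D+1))$.

**Mode selection.** Assumption 2 exempts the initial state. If the first step of a process chooses among components of weights $\pi_i\ge1/n$, then $\chi_1\le\max_i\pi_i^{-1}\le n$. Theorem 1 then needs zero-freeness only within components, however large the reward gaps between them.

## 6 Conclusion

Extrapolation in the reward scale and importance resampling together sample the tilt at a cost governed by the complex zeros of the $h$-function. Without a phase transition, $O(\log\log n)$ levels of polynomially wide lookahead replace exponentially many particles. Over general generative processes, no algorithm improves the resulting exponent by more than a constant factor.

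**Limitations and future work.** Our constants are far too large for practical use, and we report no experiments. We assume exact conditional sampling and impose Assumption 2 at all non-initial states, including unlikely ones. This can make $\Gamma$ large for diffusions on mixtures with large reward gaps. The lower bound uses an autoregressive model, so it does not exclude a polynomial algorithm that exploits Gaussian posteriors in the setting of Corollary 2.

## A Omitted proofs

Throughout, $n$ exceeds a suitable absolute constant.

### A.1 Proof of Theorem 1

**Lemma 5 (Extrapolation).** *For $x\neq x_\circ$ and $z\in(a_\ell,a_{\ell+1}]$, we have $1\le J\le2\log n$ and*
$$\sum_j|c_j(z)|\le n^5,\qquad\Big|V(x;z)-\sum_jc_j(z)V(x;z_j)\Big|\le6n^{-4}.$$

*Proof.* Write $a=a_\ell$ and $\delta=\delta(a)$. By (3), $w\le\Delta\le\delta/100$ and $\Delta/w=\kappa/25$. Also $\kappa=\frac52\sqrt{\delta/w}$ lies in $[25,\frac52\sqrt n]$, since $a\ge\lambda/n\ge\delta/n$. This gives the bounds on $J$, and minimality gives $\kappa^J<n^5$.

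The nodes have spacing $w/J$ and lie within $2\Delta$ of $z$. Using $J!\ge(J/e)^J$,
$$\sum_j|c_j(z)|\le\sum_{j=0}^J\frac{(2\Delta)^J}{(w/J)^J\,j!\,(J-j)!}\le\Big(\frac{4e\Delta}{w}\Big)^J\le\kappa^J\le n^5.\tag{4}$$

Fix $\xi\in[0,\lambda]$. By Assumption 2, $V(x;\cdot)$ extends analytically to the disc of radius $\delta(\xi)$ about $\xi$. This disc lies within $2\lambda$ of the origin, so $\operatorname{Re}V\le2n$ on it, while $V(x;\xi)\ge-n$. Carathéodory's coefficient inequality gives
$$\frac{|\partial_z^iV(x;\xi)|}{i!}\le\frac{2\,(\sup\operatorname{Re}V-V(x;\xi))}{\delta(\xi)^i}\le\frac{6n}{\delta(\xi)^i}\qquad(i\ge1).$$
For $\xi\in[a-w,z]$ we have $\delta(\xi)\ge\delta/2$. The Lagrange remainder is therefore at most $6n(4\Delta/\delta)^{J+1}=6n\kappa^{-(J+1)}\le6n^{-4}$. ∎

**Lemma 6 (Restoring accuracy).** *Fix $z\in(a_0,\lambda]$. Suppose that at every state other than $x_\circ$,* Extrapolate$(\cdot,z)$ *is within $n^{-3}$ of $V(\cdot;z)$ with probability at least $1-ne^{-n}$. Then, for every state $x$:*

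1. *the output of* Guide$(x,z)$ *is within total variation distance $1/n$ of $\mu_x^z$;*
2. Value$(x,z)$ *is within $n^{-9}$ of $V(x;z)$ with probability at least $1-e^{-n}$.*

*Proof.* We suppress $z$. Let $\mathbb Q$ be the joint law of all candidates, estimates and indices in Guide. Let $\mathbb U$ be their law when each $I_t$ is instead uniform. The product in the definition of $W$ equals $d\mathbb U/d\mathbb Q$. Hence, with $\omega=W/h(x)$,
$$\mathbb Q^*:=\omega\,\mathbb Q=\frac{e^{zr(x_n)}}{h(x)}\,\mathbb U .$$
Under $\mathbb U$ the selected states form an untilted run. So $\mathbb Q^*$ is a probability measure under which they form the tilted run. Given the selected states, the other candidates are independent draws from $P_t(x_{t-1},\cdot)$. Given all candidates, the estimates have their usual laws.

Put $A_t=k^{-1}\sum_ih(x_t^i)/h(x_{t-1})$. Under $\mathbb Q^*$, given $x_{t-1}$, the selected ratio has mean $\chi_t$. The other ratios are independent, with mean $1$ and variance at most $\chi_t$. When $\chi_t\le n$,
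$$\mathbb E^*\big[|A_t-1|\ \big|\ x_{t-1}\big]\le\frac{n+1}k+\sqrt{\frac nk}\le3n^{-14.5}.$$
We combine Markov's inequality, Assumption 1 and a union bound. Outside an event of $\mathbb Q^*$-probability
$$p\le n^{-10}+3n^{-10.5}+n^{32}e^{-n}\le2n^{-10},$$
every $A_t$ is at most $1+n^{-3}$ and all $nk$ estimates are accurate to $n^{-3}$. In that case,
$$\omega=\prod_{t=1}^n\frac{k^{-1}\sum_i\tilde h_t^i}{h(x_{t-1})}\cdot\frac{h(x_t)}{\tilde h_t^{I_t}}\le e^{3/n^2}.$$
Thus $\mathrm{TV}(\mathbb Q,\mathbb Q^*)=\mathbb E^*(1-1/\omega)_+\le3n^{-2}+p\le1/n$, which proves the first claim.

For the second, note that $\mathbb E_{\mathbb Q}\,\omega=1$ and $\mathbb E_{\mathbb Q}[\omega\mathbf 1_{\omega>2}]=\mathbb Q^*(\omega>2)\le p$. Splitting $\omega$ at $2$ shows that the mean $\bar\omega$ of $n^{19}$ independent copies satisfies
$$\mathbb E|\bar\omega-1|\le2n^{-9.5}+2p\le n^{-9}/8.$$
Hence $|\log\bar\omega|\le n^{-9}$ with probability at least $3/4$. By Hoeffding's inequality, the median of $8n+1$ repetitions fails with probability at most $e^{-n}$. ∎

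*Proof of Theorem 1.* **Accuracy.** We show by induction on $\ell$ that Value has the stated guarantee for $z\le a_\ell$. For $z\le a_0$ we have $|zr|\le1$, and Hoeffding's inequality applies to the plug-in estimator.

Assume the guarantee up to $a_\ell$, and let $z\in(a_\ell,a_{\ell+1}]$. By Lemma 5, Extrapolate has error at most $n^5n^{-9}+6n^{-4}\le n^{-3}$, except with probability $(J+1)e^{-n}$. Lemma 6 completes the induction. At $z=\lambda$ it also gives the sampling guarantee.

**Number of levels.** Call level $\ell$ *early* if $a_\ell<\delta(a_\ell)/100$. Since $a-\delta(a)/100$ is increasing, the early levels come first. On them, $\delta(0)/1.01\le\delta(a_\ell)\le\delta(0)/0.99$.

Put $u_\ell=121a_\ell/\delta(0)$, so that $u_0\ge1/n$. At an early level, $u_\ell<2$. Unless $a_{\ell+1}=\lambda$, (3) gives both $u_{\ell+1}\ge\sqrt{u_\ell}$ and $u_{\ell+1}\ge2u_\ell$. So there are at most $\lceil\log_2\log_2n\rceil+2$ early levels.

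Every other level, except possibly the last, has length $\delta(a_\ell)/100$ and contributes at least $1/101$ to $\Gamma$. There are at most $101\Gamma+1$ of these.

**Cost.** Let $T_\ell$ be the maximal cost of Value on $[0,a_\ell]$. Then $T_0=n^{20}$ and
$$T_{\ell+1}\le(8n+1)\,n^{19}\,n^{31}\big(1+(J+1)T_\ell\big)\le n^{52}T_\ell .$$
Multiplying over the levels proves the bound. ∎

### A.2 Proof of Corollary 2

Let $\Lambda=\max\{1,\lambda B\operatorname{Lip}(r)\}$. Then $\lambda r$ oscillates by at most $\Lambda$ on the support, and after subtracting a constant, $\lambda\|r\|_\infty\le\Lambda$. Use the process (2) with $\eta=B^{-2}$, and take $n=\lceil(C'N)^4\rceil$ for a large constant $C'$. Since $1/n\le\varepsilon$, it suffices to verify Assumption 1.

For $t<n$, the untilted increment of $y$ is a mixture of the laws $\mathcal N(\eta X,\eta I_d)$ with $X\sim\mu_{s,y}$. By Bayes' rule, the tilted increment is the same mixture with $X\sim\mu_{s,y}^z$. Joint convexity of $(p,q)\mapsto p^2/q$ gives
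$$\chi_t\le\sup_{x,x'\in\operatorname{supp}\rho}e^{\eta\|x-x'\|^2}\le e.$$

For the last step, put $T=(n-1)\eta$. In an untilted run from $(s,y)$, the last position $Y$ and the output $X$ satisfy $Y=y+TX+\sqrt T\,G$ in law. Let $q$ be the mass that the last posterior places outside the ball of radius $B/(2\Lambda)$ about $(Y-y)/T$. Since $\mathbb Ee^{\|G\|^2/4}=2^{d/2}$,
$$\mathbb Eq=\mathbb P\Big(\|G\|^2>\frac{n-1}{4\Lambda^2}\Big)\le2^{d/2}e^{-(n-1)/(16\Lambda^2)}.$$

Suppose $q\le e^{-2\Lambda}/2$. After subtracting a constant, $zr$ lies in $[0,1]$ on the ball and is at most $\Lambda$ on the whole support. Hence $\chi_n\le4(e^2+\frac12)\le n$.

The tilted run has density at most $e^\Lambda$ with respect to the untilted one. By Markov's inequality, it has $q>e^{-2\Lambda}/2$ with probability at most $2e^{3\Lambda}\,\mathbb Eq\le n^{-10}$. ∎

### A.3 Proof of Proposition 3

Use $J=j-1$ and $w=\Delta=\min\{a,\lambda/(2bn^{5/j})\}$ at every level. The first two inequalities of (4) give $\sum_i|c_i(z)|\le(4e)^J\le n^5$. The Lagrange remainder is at most $n(2b\Delta/\lambda)^j\le n^{-4}$. Thus the conclusion of Lemma 5 holds, and the accuracy and cost arguments are unchanged. The scale doubles for at most $\log_2n$ levels, after which at most $2bn^{5/j}+1$ levels remain. ∎

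### A.4 Proof of Theorem 4

#### A.4.1 The instance

Let $m$ be the largest even integer at most $\sqrt n$, and set
$$L=\lfloor\lambda\rfloor+\lfloor\log_2\log m\rfloor-2,\qquad m_j=2^jm\quad(1\le j\le L).$$
Divide the coordinates into consecutive *phases* of lengths $m_1,\dots,m_L$, followed by unused coordinates. Since $2^\lambda\le n^{0.35}$, we have $\lambda\sum_jm_j\le n$.

Attach a hidden sign $\sigma(u)\in\{\pm1\}$ to every prefix $u$. The *steps* of a string $x$ are $\xi_t=x_t\,\sigma(x_1\cdots x_{t-1})$. Put $S_0=0$ and
$$S_j=\text{the sum of the last }\tfrac{m_j}2+S_{j-1}\text{ steps of phase }j,\qquad r=S_L .$$
This is well defined because $|S_{j-1}|\le m_j/2$. By induction, every $S_j$ is even. Assumption 1 holds, since $\chi_t\le2$ for a uniform bit.

Fix $\sigma$. For uniform $x$, the steps after any prefix are independent uniform signs. Let $F(g)=\log\cosh g$. On the strip $|\operatorname{Im}g|<\pi/2$ we have $\operatorname{Re}\cosh g>0$ and
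$$|\operatorname{Im}F(g)|=\big|\arctan\big(\tanh(\operatorname{Re}g)\tan(\operatorname{Im}g)\big)\big|\le|\operatorname{Im}g|,$$
so $F$ maps the strip into itself. For $z$ in the strip, define $g_L=z$ and $g_{j-1}=F(g_j)$. Integrating out the steps backwards shows that, at a prefix $u$ in phase $j$,
$$h(u;z)=\exp\Big(g_jS+g_{j-1}q+\sum_{i>j}g_{i-1}\frac{m_i}2\Big).\tag{5}$$
Here $S$ is the sum of the terms of $S_j$ already generated, and $q$ is the number still to come. The right side never vanishes, so Assumption 2 holds with $\delta\equiv1$.

Now take $z=\lambda$. On the positive axis, $F$ is increasing and $F(g)\ge g-\log2$. So the first $\lfloor\lambda\rfloor-1$ iterations keep $g\ge1$. Also $F(g)\ge g^2/3$ on $[0,1]$, so $i$ further iterations keep $g\ge3^{1-2^i}$. Taking $i=\lfloor\log_2\log m\rfloor-2$ gives $g_1\ge m^{-0.3}$.

By (5), under the tilt $S_1$ is a sum of $m$ independent signs of mean $\tanh g_1$. Therefore, for every $\sigma$,
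$$\tilde\rho\big(|S_1|>m_1^{0.6}\big)=1-o(1).\tag{6}$$

From now on the hidden signs are independent and uniform. We show that an algorithm with few queries rarely outputs a string in the event (6). Set
$$K=\lfloor m^{0.01}\rfloor,\qquad Q=\lfloor(K/2)^{L-1}\rfloor,\qquad\beta=e^{-m^{0.09}},\qquad\nu=e^{-m^{0.08}}.$$
Both $Q$ and $(2n+1)^K$ are $\exp(O(m^{0.01}\log m))$.

A *$j$-node* is a prefix that ends with phase $j$. Its *parent* is the $(j-1)$-node above it, the empty prefix being the only $0$-node. It is *typical* if $|S_j|\le m_j^{0.6}$.

A *$j$-algorithm* makes at most $Q$ adaptive randomized moves. In each move it *names* a $j$-node and may also *read* it, which reveals $S_j$ at that node. A parent is *saturated* once $K$ reads have been made below it. The *cost* of the algorithm is
$$\sum_{(j-1)\text{-nodes }u}\min\{K,\ \text{number of reads below }u\}.$$
The algorithm *succeeds* if the $1$-node at or above its last named node is atypical.

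#### A.4.2 Few reads cannot steer a walk

**Lemma 7.** *The probability that a $j$-algorithm ever names an atypical node whose parent is not yet saturated is at most $\nu$.*

*Proof.* The phase-$j$ signs below distinct parents form independent, identically distributed arrays. We may therefore assign these arrays to parents in order of first use. Fix one of the at most $Q$ arrays. Condition on the other arrays, the signs of the other phases, and the algorithm's coins.

Until the corresponding parent is saturated, the execution is determined by fewer than $K$ answers, each with at most $2n+1$ values. So the nodes named below this parent during that time belong to a fixed set of size at most $Q(2n+1)^K$. By Hoeffding's inequality, each fixed node is atypical with probability at most $2e^{-m_j^{0.2}/2}$. A union bound gives $2Q^2(2n+1)^Ke^{-m^{0.2}/2}\le\nu$. ∎

#### A.4.3 Few reads say little about the parent

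A *transcript* $\tau$ below a $(j-1)$-node $u$ is a list of $j$-nodes below $u$, each with an answer. Let $p_s(\tau)$ be the probability that reading these nodes gives these answers, given $S_{j-1}(u)=s$.

**Lemma 8.** *If $\tau$ has length at most $K$ and $s$ is even with $|s|\le m_j^{0.6}$, then*
$$p_s(\tau)\ge(1-1/K)\,p_0(\tau)-\beta .$$

*Proof.* Write $M=m_j$, and let $v_i$ and $y_i$ be the nodes and answers in $\tau$. The paths from $u$ to the $v_i$ branch at fewer than $K$ times. So the last quarter of the phase contains a window of $w=\lfloor M/(4K)\rfloor$ consecutive times with no branching.

In this window the paths form at most $K$ strands. The sums $D_c$ of the steps along the strands are independent of each other and of all steps outside the window. Each has the law $f$ of a sum of $w$ uniform signs. If $v_i$ lies on strand $c$, then
$$S_j(v_i)=D_c+E_i+U_c .$$
Here $E_i$ is the sum of the remaining steps in the second half of the phase. The correction $U_c$ adds or removes the $|s|$ steps next to the midpoint. These steps precede the window, so $U_c$ depends only on the strand. It is even.

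Condition on the steps outside the window. Let $\mathcal C$ be the event that $y_i-E_i$ takes a single value $d_c$ on each strand. Then
$$p_s(\tau)=\mathbb E\Big[\mathbf 1_{\mathcal C}\prod_cf(d_c-U_c)\Big],\qquad p_0(\tau)=\mathbb E\Big[\mathbf 1_{\mathcal C}\prod_cf(d_c)\Big].$$
By Hoeffding's inequality for $D_c$ and $U_c$, outcomes with some $|d_c|>M^{0.55}$ or some $|U_c|>M^{0.35}$ contribute at most $4Ke^{-M^{0.1}/2}\le\beta$ to $p_0(\tau)$.

For $|d|\le2M^{0.55}$ with the parity of $w$,
$$\frac{f(d+2)}{f(d)}=\frac{w-d}{w+d+2}=\exp\big(O(KM^{-0.45})\big).$$
On the remaining outcomes, the two products therefore differ by a factor $\exp(O(K^2M^{-0.1}))$. This factor is at least $1-1/K$, since $K^3M^{-0.1}\to0$. ∎

#### A.4.4 Removing one phase

**Lemma 9.** *For $j\ge2$ and every $j$-algorithm $\mathcal A$, there is a $(j-1)$-algorithm $\mathcal A'$ with*
$$\mathbb P(\mathcal A'\text{ succeeds})\ge\mathbb P(\mathcal A\text{ succeeds})-\nu,\qquad\mathbb E\operatorname{cost}(\mathcal A')\le\frac2K\,\mathbb E\operatorname{cost}(\mathcal A)+2Q\nu .$$

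*Proof.* **The simulation.** The algorithm $\mathcal A'$ runs $\mathcal A$, names the parent of every node that $\mathcal A$ names, and generates the answers to the reads of $\mathcal A$ itself.

At the first read below a $(j-1)$-node $u$, it fixes a function $R$ on transcripts below $u$. If the parent of $u$ is already saturated by reads of $\mathcal A'$, then $R\equiv0$. Otherwise,
$$R(\tau)=\big((1-1/K)\,p_0(\tau)-\beta\big)_+\,\mathbf 1_{|\tau|<K}.$$
Write $\tau vy$ for $\tau$ extended by node $v$ and answer $y$. In both cases, $\sum_yR(\tau vy)\le R(\tau)$.

To *open* $u$ means to read it and learn $s=S_{j-1}(u)$. The simulation follows three rules.

- At the first read below $u$, open $u$ with probability $1-R(\emptyset)$.
- If $u$ is closed with transcript $\tau$ and $\mathcal A$ reads $v$, answer $y$ with probability $R(\tau vy)/R(\tau)$. With the remaining probability, open $u$.
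- If $u$ is open, or has just been opened, answer $y$ with probability proportional to $p_s(\tau vy)-R(\tau vy)$. If this does not define a distribution, answer arbitrarily.

Consider also an *ideal* simulation, which in addition takes $R\equiv0$ whenever $u$ is atypical. By Lemma 7 applied to $\mathcal A'$, the two simulations coincide except with probability $\nu$.

**The ideal simulation is exact.** Condition on the signs of the phases before $j$. Lemma 8 gives $R\le p_s$ at every node. We claim that a node produces $\tau$ and is closed with probability $R(\tau)$, and produces $\tau$ and is open with probability $p_s(\tau)-R(\tau)$. This follows by induction on the length of $\tau$, because the mass that reaches the third rule at the next read $v$ is
$$p_s(\tau)-\sum_yR(\tau vy)=\sum_y\big(p_s(\tau vy)-R(\tau vy)\big).$$
So the answers at a node have law $p_s$ for either choice of $R$.

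Whether a node is open affects other nodes only through the choice of $R$ at nodes whose first read comes later. We can therefore replace the simulated nodes by true ones in reverse order of first read, without changing the law of what $\mathcal A$ sees. This proves the bound on the success probability.

**Cost.** Reads below a saturated parent are free, and the event that the two simulations differ contributes at most $Q\nu$. It remains to count the openings of nodes with $R\not\equiv0$ in the ideal simulation. There are three kinds.

1. The first rule opens a node with probability $1/K+\beta$. At most $\operatorname{cost}(\mathcal A)$ nodes receive a read.
2. A closed node is opened at its $K$-th read. At most $\operatorname{cost}(\mathcal A)/K$ nodes receive $K$ reads.
3. A closed node may be opened at an earlier read. For $|\tau|\le K-2$, the mass lost is $R(\tau)-\sum_yR(\tau vy)\le(2n+1)\beta$. With all other randomness fixed, at most $(2n+1)^{K-1}$ such transcripts can occur. So this happens with probability at most $(2n+1)^K\beta$ per node.

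Since $\beta+(2n+1)^K\beta\le\nu$, the expected number of openings is at most $\frac2K\mathbb E\operatorname{cost}(\mathcal A)+Q\nu$. ∎

#### A.4.5 Conclusion of the proof

A sampler that evaluates $r$ fewer than $Q$ times is an $L$-algorithm of cost at most $Q$, whose last move names the $L$-node of its output. Applying Lemma 9 a total of $L-1$ times gives a $1$-algorithm with expected cost at most
$$Q(2/K)^{L-1}+4Q\nu\le2.$$
By Markov's inequality, this algorithm saturates the empty prefix with probability at most $2/K$. By Lemma 7, it succeeds with probability at most $2/K+\nu$.

The original sampler therefore outputs a string with $|S_1|>m_1^{0.6}$ with probability at most $2/K+L\nu=o(1)$, on average over $\sigma$. The same bound holds for some fixed $\sigma$. For that $\sigma$, (6) shows that the output is at total variation distance $1-o(1)$ from the tilt.

Finally, $K=n^{0.005+o(1)}$ and $L-1\ge\frac12(\lambda+\log\log n)$, so $Q>n^{c(\lambda+\log\log n)}$ for an absolute constant $c>0$. ∎
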